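\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\p}{\partial}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\HC}{\mathcal{H}_{\mathcal{C}}}
\newcommand{\Hz}{\mathring{\mathcal{H}}}
\newcommand{\VC}{V_{h,C}}
\newcommand{\PG}{P_\Gamma}
\newcommand{\BB}{B_{\mathrm{BDDC}}}
\newcommand{\bbE}{\mathbb{E}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{An Elementary Analysis of a BDDC Preconditioner\\
for a $C^0$ Interior Penalty Method on Rectangular Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the condition number bound
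$C(1+\ln(H/h))^2$ of Brenner, Park, Sung and Wang for their BDDC
preconditioner for the biharmonic problem. The setting is theirs: the $Q_2$
$C^0$ interior penalty method with a sufficiently large penalty parameter, a
quasi-uniform rectangular mesh of size $h$, and a conforming partition into
shape regular rectangular subdomains of size $H$. We measure the energy by
local oscillations of the gradient. The jump across a subdomain side can then
be lifted by reflecting, cutting off and interpolating. No enriching map,
fractional order Sobolev space, trace theorem or coarse interpolant is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Omega\subset\mathbb{R}^2$ be a bounded polygonal domain and
$f\in L_2(\Omega)$. The clamped plate problem asks for $u\in H^2_0(\Omega)$
with
\[
 \int_\Omega \nabla^2u:\nabla^2v\,dx=\int_\Omega fv\,dx
 \qquad\forall\,v\in H^2_0(\Omega).
\]
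Suppose that $\cT_h$ is a conforming, quasi-uniform mesh of $\Omega$ whose
elements are closed axis-parallel rectangles. Thus all element sides are
comparable to the largest element diameter $h$. Let $V_h\subset H^1_0(\Omega)$
consist of the continuous piecewise $Q_2$ functions. The $C^0$ interior
penalty method \cite{EGHLMT,BS05} is the Galerkin method on $V_h$ for the form
\begin{align}
 a_h(v,w)={}&\sum_{T\in\cT_h}\int_T\nabla^2v:\nabla^2w\,dx
  +\sum_{e\in\cE_h}\frac{\eta}{|e|}\int_e\jump{\p_nv}\jump{\p_nw}\,ds\notag\\
 &+\sum_{e\in\cE_h}\int_e\bigl(\avg{\p_n^2v}\jump{\p_nw}
  +\avg{\p_n^2w}\jump{\p_nv}\bigr)\,ds .\label{eq:ah}
\end{align}
Every edge $e$ in the edge set $\cE_h$ carries a fixed unit normal $n$. On an
interior edge, $\jump{\cdot}$ is the value on the side into which $n$ points
minus the value on the other side, and $\avg{\cdot}$ is the mean of the two. On
a boundary edge, $\jump{\p_nv}$ is the inward normal derivative and
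$\avg{\p_n^2v}=\p_n^2v$. The penalty parameter $\eta$ is fixed and
sufficiently large. For our purposes $\eta>\rho$ is enough, where $\rho\ge1$
is a fixed bound for the aspect ratios of the elements.

Brenner, Park, Sung and Wang \cite{BPSW} adapted balancing domain
decomposition by constraints (BDDC) \cite{Dohrmann} to this method. Their main
theorem says that the spectrum of the preconditioned Schur complement lies in
$[1,C(1+\ln(H/h))^2]$. They indicate a proof by additive Schwarz theory, but
the required estimates are not written out in the arXiv version of
\cite{BPSW}. The closest full analysis known to us is that of Brenner and Wang
\cite{BW}, who obtain the same growth for a Bramble--Pasciak--Schatz
preconditioner for the $C^0$ interior penalty method. Dual-primal methods for
conforming discretizations of fourth order problems are analyzed in
\cite{MT,Brenner03,Takacs}.

Bounds of this kind are customarily derived on the subdomain boundaries. A
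nonconforming space is first linked to a $C^1$ space by an enriching map. A
trace theorem and a discrete extension theorem then identify the energy of a
discrete biharmonic function with an $H^{1/2}$ seminorm of its gradient.
Finally, a coarse interpolant is subtracted, and the trace is split among the
sides by an $H^{1/2}_{00}$ estimate and a discrete Sobolev inequality.

Of these tools we keep only the discrete Sobolev inequality, which we prove in
a few lines. The simplification comes from replacing the energy by a sum of
squared oscillations of the gradient over element patches. This quantity makes
sense for every Lipschitz function, whether or not its kinks follow the mesh,
and nodal interpolation is stable with respect to it. We may therefore reflect
a finite element function into the next subdomain, multiply by a cutoff, and
return to the finite element space only at the end.

The individual devices are not new. For second order problems, Klawonn,
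Rheinbach and Widlund \cite{KRW} avoid trace norms by combining an extension
into the neighboring subdomain with an edge cutoff, and we follow that
strategy. Cutoffs whose gradients grow like an inverse distance are standard
in substructuring \cite[Chapter~4]{TW}. The reflection is the classical one of
Lichtenstein and Hestenes \cite{Hestenes}. The reduction of the theorem to a
bound for the averaging operator is the usual BDDC algebra
\cite{MDT,BS07,MS}. All that we use is proved below, apart from the
equivalence of norms on polynomial spaces and scaling.

Sections~\ref{sec:decomp} and~\ref{sec:bddc} recall the spaces and the
preconditioner of \cite{BPSW}. The proof occupies Section~\ref{sec:cond}.

\section{A Subspace Decomposition}\label{sec:decomp}

Partition $\Omega$ into open rectangles $\Omega_1,\dots,\Omega_J$ that are
resolved by $\cT_h$, and whose sides are comparable to the largest subdomain
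diameter $H$. The closures of two subdomains are disjoint or meet in a common
corner or a common side. Sides are taken to be closed, and
$\Gamma=\bigl(\bigcup_j\p\Omega_j\bigr)\setminus\p\Omega$ is the interface.
Every side contains at least two mesh edges, as it must for the degrees of
freedom (dofs) of the method to be defined.

We write $A\lesssim B$ for $A\le CB$, where $C$ depends only on $\eta$,
$\rho$, the quasi-uniformity of the mesh and the shape regularity of the
subdomains. We write $A\approx B$ if $A\lesssim B\lesssim A$, and we put
\[
 L=1+\ln(H/h).
\]

The elements in $\overline\Omega_j$ form a tensor product mesh $\cT_j$, whose
set of interior edges we call $\cE_j$. Let $V_j$ be the space of all continuous
piecewise $Q_2$ functions on $\cT_j$, with no boundary conditions. Define
$a_{h,j}$ by \eqref{eq:ah} with $\cT_j,\cE_j$ in place of $\cT_h,\cE_h$. The
size of $\eta$ matters only through the usual equivalence
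\begin{equation}\label{eq:coercive}
 a_{h,j}(v,v)\approx\sum_{T\in\cT_j}\|\nabla^2v\|_{L_2(T)}^2
 +\sum_{e\in\cE_j}|e|^{-1}\|\jump{\p_nv}\|_{L_2(e)}^2
 \qquad\forall\,v\in V_j .
\end{equation}
To verify it, call the two sums $X^2$ and $Y^2$. On each element $\p_n^2v$ is
constant in the direction $n$, so
$\sum_{e\in\cE_j}|e|\,\|\avg{\p_n^2v}\|_{L_2(e)}^2\le\rho X^2$. Hence
$|a_{h,j}(v,v)-X^2-\eta Y^2|\le2\sqrt\rho\,XY$, which gives
\eqref{eq:coercive} for $\eta>\rho$.

The method uses the modified $Q_2$ dofs \cite{BW,BPSW}. For continuous
piecewise quadratics on an interval, take the values at the mesh points and
midpoints, but replace the first and last midpoint values by the derivatives
at the two ends of the interval. The dofs of $V_j$ are the tensor products of
these functionals. They are point values, normal derivatives at points of
$\p\Omega_j$, and the four \emph{corner dofs} $v,\p_xv,\p_yv,\p_x\p_yv$ at each
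corner of $\Omega_j$. The nine dofs located in an element determine $v$ on
that element.

We call $(v|_E,\p_nv|_E)$ the \emph{Cauchy data} of $v$ on a side $E$, using
the same normal for both adjacent subdomains. Both components are continuous
piecewise quadratics, and their one-dimensional dofs are exactly the dofs of
$v$ located on $E$. Consequently,
\begin{equation}\label{eq:cauchy}
 \text{the Cauchy data on $E$ and the dofs located on $E$ determine each other.}
\end{equation}
The latter include the corner dofs at both ends of $E$.

Let $\VC$ consist of those $v\in V_h$ for which $\jump{\p_nv}=0$ on all
subdomain boundaries. Equivalently, the restrictions $v_j=v|_{\Omega_j}$ have
matching Cauchy data on $\Gamma$ and zero Cauchy data on $\p\Omega$. Every edge
term in \eqref{eq:ah} contains a jump, so
\begin{equation}\label{eq:split}
 a_h(v,w)=\sum_{j=1}^Ja_{h,j}(v_j,w_j)\qquad\forall\,v,w\in\VC .
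\end{equation}
We have the decomposition
\[
 \VC=\VC(\Omega\setminus\Gamma)\oplus\VC(\Gamma),
\]
in which the first summand consists of the functions with zero Cauchy data on
$\Gamma$ and the second is its $a_h$-orthogonal complement. A member of
$\VC(\Gamma)$ is called discrete biharmonic. It is the unique minimizer of the
energy among the functions in $\VC$ that share its Cauchy data on $\Gamma$. The
operator to be preconditioned is the Schur complement
$S_h:\VC(\Gamma)\to\VC(\Gamma)'$, given by $\langle S_hv,w\rangle=a_h(v,w)$.

\section{The BDDC Preconditioner}\label{sec:bddc}

Let $\cH_j$ be the space of those $v\in\VC|_{\Omega_j}$ that are
$a_{h,j}$-orthogonal to every $w\in V_j$ with zero Cauchy data on
$\p\Omega_j$. Set
\begin{gather*}
 \HC=\{v\in L_2(\Omega):\ v_j\in\cH_j\text{ for all $j$, and the corner dofs
 of $v$ are single valued}\},\\
 a_h^C(v,w)=\sum_{j=1}^Ja_{h,j}(v_j,w_j),\qquad \|v\|^2=a_h^C(v,v).
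\end{gather*}
This defines a norm on $\HC$. Indeed, if $\|v\|=0$, then each $v_j$ is affine
by \eqref{eq:coercive}. The corner dofs force these affine functions to
coincide, and the boundary condition forces them to vanish. By
\eqref{eq:cauchy} and \eqref{eq:split}, $\VC(\Gamma)$ is a subspace of $\HC$ on
which $a_h^C=a_h$.

Let $\Hz_j$ consist of the members of $\cH_j$ with zero corner dofs, and let
$\bbE_j:\Hz_j\to\HC$ be the extension by zero. The coarse space $\cH_0$ is
defined by the $a_h^C$-orthogonal decomposition
\begin{equation}\label{eq:orth}
 \HC=\cH_0\oplus\bbE_1\Hz_1\oplus\dots\oplus\bbE_J\Hz_J .
\end{equation}
We denote by $I_0$ the inclusion of $\cH_0$ in $\HC$, and by
$S_0:\cH_0\to\cH_0'$ and $S_j:\Hz_j\to\Hz_j'$ the operators induced by $a_h^C$
and $a_{h,j}$.

For $v\in\HC$, averaging the dofs on $\Gamma$ leaves the corner dofs unchanged
and produces a member of $\VC$. Its component in $\VC(\Gamma)$ is denoted by
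$\PG v$. Thus, on a side shared by $\Omega_j$ and $\Omega_k$, the Cauchy data of
$\PG v$ are the mean of those of $v_j$ and $v_k$. In particular $\PG v=v$ for
$v\in\VC(\Gamma)$. The preconditioner of \cite{BPSW} is
\begin{equation}\label{eq:B}
 \BB=(\PG I_0)S_0^{-1}(\PG I_0)^t
 +\sum_{j=1}^J(\PG\bbE_j)S_j^{-1}(\PG\bbE_j)^t .
\end{equation}

\section{Condition Number Estimates}\label{sec:cond}

For $T\in\cT_j$, let $\omega_T$ be the union of the elements of $\cT_j$ that
meet $T$. It is a rectangle made of at most $3\times3$ elements. For any
Lipschitz function $F$ on $\overline\Omega_j$ we define the seminorms
\[
 \delta_T(F)=\osc(\nabla F;\omega_T),\qquad
 N_j(F)=\Bigl(\sum_{T\in\cT_j}\delta_T(F)^2\Bigr)^{1/2}.
\]
Here $\osc(g;G)$ is the essential supremum of $|g(p)-g(q)|$ over $p,q\in G$.

Let $K\subset\overline\Omega_j$ be a segment or a rectangle. Any two elements
that meet $K$ are joined by a chain of distinct elements that meet $K$, each
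lying in the patch of its predecessor. So, outside a null set that depends
only on $F$, the triangle inequality gives
\begin{equation}\label{eq:chain}
 |\nabla F(p)-\nabla F(q)|\le\sum_{T\cap K\ne\emptyset}\delta_T(F)
 \qquad\text{for }p,q\in K .
\end{equation}

If the one-sided first derivatives of $F$ that occur among the dofs exist, we
let $\Pi_jF\in V_j$ have the same dofs as $F$, except that the mixed
derivatives at the four corners are set to zero. The first lemma collects two
consequences of scaling.

\begin{lemma}\label{lem:scaling}
{\rm(a)} $a_{h,j}(v,v)\approx N_j(v)^2$ for all $v\in V_j$.
{\rm(b)} $N_j(\Pi_jF)\lesssim N_j(F)$ for every Lipschitz function $F$ for
which $\Pi_jF$ is defined.
\end{lemma}

\begin{proof}
(a) For $T\in\cT_j$ and $e\in\cE_j$ we have, by scaling,
\[
 \|\nabla^2v\|_{L_2(T)}\approx\osc(\nabla v;T),\qquad
 |e|^{-1/2}\|\jump{\p_nv}\|_{L_2(e)}\approx\max_e|\jump{\nabla v}| .
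\]
The first relation compares two norms on $Q_2/P_1$. The second uses that the
tangential derivative does not jump. Both right-hand sides are at most
$\delta_T(v)$ when $e\subset T$. Conversely, passing from element to element
across edges shows that $\delta_T(v)$ is at most the sum of these quantities
over the elements and interior edges of $\omega_T$. Square, sum, and use
\eqref{eq:coercive}.

(b) Fix $T$ and put $\delta=\delta_T(F)$. Since $\Pi_j$ reproduces affine
functions and $\delta_T$ annihilates them, we may assume that
$|\nabla F|\le\delta$ a.e.\ in $\omega_T$ and that $F$ vanishes at a point of
$\omega_T$. Consider the dofs of $\Pi_jF$ in any element of $\omega_T$. The
values are $\lesssim h\delta$ in modulus, the first derivatives are at most
$\delta$ in modulus, and a mixed derivative is zero. By scaling,
$|\nabla\Pi_jF|\lesssim\delta$ on that element. Hence
$\delta_T(\Pi_jF)\lesssim\delta_T(F)$.
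\end{proof}

Both logarithms in the theorem come from a single sum. For
$p\in\overline\Omega_j$,
\begin{equation}\label{eq:log}
 \sum_{T\in\cT_j}\gamma_T(p)^2\lesssim\sum_{0\le m\le H/h}\frac1{m+1}\lesssim L,
 \qquad\text{where}\quad\gamma_T(p)=\frac{h}{h+\dist(p,T)} .
\end{equation}
Indeed, the elements with $mh\le\dist(p,T)<(m+1)h$ lie in an annulus of area
$4\pi(m+1)h^2$, so their number is $\lesssim m+1$.

The next lemma is a form of the discrete Sobolev inequality (cf.\
\cite{BPS,Brenner04}). Its proof imitates the classical estimate of a function
on a convex set by the Riesz potential of its gradient
\cite[Lemma~7.16]{GT}.

\begin{lemma}\label{lem:sobolev}
Every Lipschitz function $F$ on $\overline\Omega_j$ satisfies
$\osc(\nabla F;\Omega_j)\lesssim L^{1/2}N_j(F)$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:chain} to the segment $K=[p,q]$ and average over
$q\in\Omega_j$. The points $q$ for which $[p,q]$ meets a given element $T$ lie
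in a sector with apex $p$, radius $H$ and angle $\lesssim\gamma_T(p)$ (take the
whole disc if $\dist(p,T)\le2h$). They therefore fill a fraction
$\lesssim\gamma_T(p)$ of $\Omega_j$. If $g$ is the mean of $\nabla F$ over
$\Omega_j$, the Cauchy--Schwarz inequality and \eqref{eq:log} now give, for
almost every $p$,
\[
 |\nabla F(p)-g|\lesssim\sum_{T\in\cT_j}\gamma_T(p)\,\delta_T(F)
 \lesssim L^{1/2}N_j(F).\qedhere
\]
\end{proof}

We can now lift the jump across one side.

\begin{lemma}\label{lem:lift}
Let $E$ be a common side of $\Omega_j$ and $\Omega_k$, and let $v_j\in V_j$
and $v_k\in V_k$ have the same corner dofs at both ends of $E$. Then there is
$z\in V_j$ whose Cauchy data on $E$ are those of $v_k$ minus those of $v_j$,
whose Cauchy data on the other three sides of $\Omega_j$ vanish, and for which
\[
 N_j(z)\lesssim L\,\bigl(N_j(v_j)+N_k(v_k)\bigr).
\]
\end{lemma}

\begin{proof}
Choose coordinates in which $\Omega_j=(0,a)\times(0,b)$ and
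$\Omega_k=(0,a)\times(-2\sigma b,0)$. Then $a\approx b\approx H$ and
$\sigma\approx1$. The ends of $E$ are $c_1=(0,0)$ and $c_2=(a,0)$, and $r$
denotes the distance to $\{c_1,c_2\}$. We will take $z=\Pi_j(\theta w)$, with
$w$ and $\theta$ as follows.

\smallskip\noindent\emph{Reflection.}
On $\overline\Omega_j$ define the continuous piecewise polynomial
\[
 w(x,y)=(2+\sigma^{-1})\,v_k(x,-\sigma y)-(1+\sigma^{-1})\,v_k(x,-2\sigma y)
 -v_j(x,y).
\]
The coefficients are chosen so that
\begin{equation}\label{eq:wdata}
 w=v_k-v_j\quad\text{and}\quad\p_yw=\p_yv_k-\p_yv_j\qquad\text{on }E .
\end{equation}
Let $\Phi(x,y)=(x,-\tau y)$ with $\tau\in\{\sigma,2\sigma\}$. Applying
\eqref{eq:chain} in $\Omega_k$ to the rectangle $\Phi(\omega_T)$, we find
\[
 \delta_T(v_k\circ\Phi)\lesssim
 \sum_{T'\in\cT_k,\ T'\cap\Phi(\omega_T)\ne\emptyset}\delta_{T'}(v_k)
 \qquad\forall\,T\in\cT_j .
\]
As $\tau\approx1$, each of these sums has a bounded number of terms, and each
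$T'$ occurs in a bounded number of them. Therefore
\begin{equation}\label{eq:Nw}
 N_j(w)\lesssim N_j(v_j)+N_k(v_k).
\end{equation}
Near each $c_i$ the function $w$ is a polynomial. By \eqref{eq:wdata} and the
hypothesis, $w(c_i)=0$ and $\nabla w(c_i)=0$. So Lemma~\ref{lem:sobolev} yields
\begin{equation}\label{eq:M}
 M:=\|\nabla w\|_{L_\infty(\Omega_j)}\lesssim L^{1/2}N_j(w),
 \qquad\text{and}\qquad|w|\le Mr .
\end{equation}

\smallskip\noindent\emph{Cutoff.}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and
$0$ on $[1,\infty)$. Put
\[
 \theta(x,y)=\chi\Bigl(\frac{ay}{bx}\Bigr)\,\chi\Bigl(\frac{ay}{b(a-x)}\Bigr)
 \quad\text{for }0<x<a,
\]
and $\theta=0$ for $x\in\{0,a\}$. Then $\theta=1$ near every point of
$E\setminus\{c_1,c_2\}$, and $\theta=0$ near every point of
$\p\Omega_j\setminus E$. The two factors are smooth functions of the polar
angles about $c_1$ and $c_2$ respectively, so $|\nabla\theta|\lesssim r^{-1}$
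and $|\nabla^2\theta|\lesssim r^{-2}$. The function $F=\theta w$ is continuous
on $\overline\Omega_j$, and by \eqref{eq:M} we have, almost everywhere,
\[
 \nabla F=\theta\nabla w+w\nabla\theta,\qquad|\nabla F|\lesssim M,\qquad
 |\nabla(w\nabla\theta)|\lesssim M/r .
\]
In particular $F$ is Lipschitz.

Let $T\in\cT_j$ and $d=\min_{\omega_T}r$. If $d<h$, we simply use
$\delta_T(F)\lesssim M$. If $d\ge h$, then
\[
 \delta_T(F)\le\delta_T(w)+M\osc(\theta;\omega_T)+\osc(w\nabla\theta;\omega_T)
 \lesssim\delta_T(w)+Mh/d .
\]
Since $\dist(c_i,T)\le d+h$ for at least one $i$, in both cases
\[
 \delta_T(F)\lesssim\delta_T(w)+M\bigl(\gamma_T(c_1)+\gamma_T(c_2)\bigr).
\]
Squaring and summing, we obtain from \eqref{eq:log} and \eqref{eq:M} that
\begin{equation}\label{eq:NF}
 N_j(F)\lesssim N_j(w)+L^{1/2}M\lesssim L\,N_j(w).
\end{equation}

\smallskip\noindent\emph{Interpolation.}
The dofs of $F$ located on $E\setminus\{c_1,c_2\}$ are those of $w$, and the
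dofs located on $\p\Omega_j\setminus E$ are zero. At $c_1$ and $c_2$ the value
and the one-sided first partial derivatives of $F$ vanish, because $F=w$ along
$E$ and $F=0$ along the vertical sides. Hence $z=\Pi_jF$ is defined, and all its
corner dofs are zero. By hypothesis, the differences of the corner dofs of
$v_k$ and $v_j$ at $c_1$ and $c_2$ are zero as well. Together with
\eqref{eq:wdata}, this shows that every dof of $z$ on $E$ is that of $v_k$ minus
that of $v_j$, while every dof of $z$ on the other sides vanishes. By
\eqref{eq:cauchy}, $z$ has the required Cauchy data. The estimate follows from
Lemma~\ref{lem:scaling}(b), \eqref{eq:NF} and \eqref{eq:Nw}.
\end{proof}

We arrive at the main theorem of \cite{BPSW}.

\begin{theorem}\label{thm:main}
Let the rectangular mesh, the penalty parameter and the subdomains be as in
Sections~\ref{sec:intro} and~\ref{sec:decomp}. Then
\[
 \lambda_{\min}(\BB S_h)\ge1\qquad\text{and}\qquad
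 \lambda_{\max}(\BB S_h)\le C\bigl(1+\ln(H/h)\bigr)^2 ,
\]
with a constant $C$ that does not depend on $h$, $H$ or $J$. Hence
\[
 \kappa(\BB S_h)=\frac{\lambda_{\max}(\BB S_h)}{\lambda_{\min}(\BB S_h)}
 \le C\bigl(1+\ln(H/h)\bigr)^2 .
\]
\end{theorem}

\begin{proof}
We first bound $\PG$. Let $v\in\HC$. For each interface side $E$ of $\Omega_j$,
let $z_{j,E}$ be given by Lemma~\ref{lem:lift}, and define $\hat v$ by
\[
 \hat v_j=v_j+\tfrac12\sum_Ez_{j,E}\qquad(1\le j\le J).
\]
On a side shared by $\Omega_j$ and $\Omega_k$, the Cauchy data of both
$\hat v_j$ and $\hat v_k$ are the mean of those of $v_j$ and $v_k$. On
$\p\Omega$ the Cauchy data vanish. So $\hat v$ belongs to $\VC$ and has the same
Cauchy data on $\Gamma$ as $\PG v$. Each subdomain has four sides, and thus the
minimum energy property, Lemma~\ref{lem:scaling}(a) and Lemma~\ref{lem:lift}
give
\begin{equation}\label{eq:P}
 \|\PG v\|^2\le a_h(\hat v,\hat v)\lesssim\sum_{j=1}^JN_j(\hat v_j)^2
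 \lesssim L^2\sum_{j=1}^JN_j(v_j)^2\lesssim L^2\|v\|^2 .
\end{equation}

Now let $\PG^*:\VC(\Gamma)\to\HC$ be the adjoint of $\PG$ with respect to
$a_h^C$, and let $v\in\VC(\Gamma)$. For all $w\in\cH_0$ we have
\[
 \langle(\PG I_0)^tS_hv,w\rangle=a_h(v,\PG w)=a_h^C(\PG^*v,w).
\]
This says that $I_0S_0^{-1}(\PG I_0)^tS_hv$ is the orthogonal projection of
$\PG^*v$ onto $\cH_0$. In the same way, $\bbE_jS_j^{-1}(\PG\bbE_j)^tS_hv$ is its
orthogonal projection onto $\bbE_j\Hz_j$. By \eqref{eq:orth} these projections
add up to $\PG^*v$, so \eqref{eq:B} becomes
\[
 \BB S_h=\PG\PG^* .
\]
This operator is self-adjoint with respect to $a_h$, and its Rayleigh quotient
is $\|\PG^*v\|^2/\|v\|^2$. An operator and its adjoint have the same norm, so
the quotient is $\lesssim L^2$ by \eqref{eq:P}. It is at least $1$ because
\[
 \|v\|^2=a_h^C(\PG v,v)=a_h^C(v,\PG^*v)\le\|v\|\,\|\PG^*v\| .\qedhere
\]
\end{proof}

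\begin{remark}
The mesh need not be uniform and neighboring subdomains need not be congruent,
because the reflected function $w$ is never required to be a finite element
function on $\cT_j$. On square meshes the theorem holds for every fixed
$\eta>1$. This includes the value $\eta=5$ used in the numerical results of
\cite[Section~5]{BPSW}.
\end{remark}

\end{document}
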